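\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bmu}{\bm{\mu}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}[definition]{Condition}

\begin{document}

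\title{A Note on the Effective Dimension of Martingales with SubGaussian Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact integral test for vector martingales whose increments are norm-subGaussian with random, predictable parameters. It is the Kolmogorov--Erd\H{o}s test for Brownian motion, with the dimension replaced by an absolute constant $\gamma$ strictly between $0$ and $1$. The same exponent governs the adaptive concentration inequality of Jin, Netrapalli, Ge, Kakade and Jordan. We determine the logarithmic factor in that inequality up to an additive constant, for small failure probability $\delta$, at least a constant times $\log(1/\delta)$ steps, and a variance range of ratio at least two.
\end{abstract}

\section{Introduction}
Tail bounds for vector martingales are a basic tool in the analysis of stochastic algorithms, where the size of the noise at each step often depends on the past. \citet{jin} proposed the following model for such noise.

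\begin{condition}\label{cond:nsg}
The vectors $\X_1,\X_2,\ldots\in\R^d$ are adapted to a filtration $(\F_k)$, each $\sigma_k\ge0$ is $\F_{k-1}$-measurable, and
\[
\E[\X_k|\F_{k-1}]=0,\qquad \Pr(\norm{\X_k}\ge t\,|\,\F_{k-1})\le 2e^{-t^2/(2\sigma_k^2)}\quad\text{for all }t>0.
\]
The value $\sigma_k=0$ means that $\X_k=0$.
\end{condition}

Write $\bS_k=\sum_{i\le k}\X_i$. Their Corollary 8 says that, with probability at least $1-\delta$,
\begin{equation}\label{eq:jin}
\sum_{i\le n}\sigma_i^2\ge B\qquad\text{or}\qquad
\norm{\bS_n}^2\le C\max\Big\{\sum_{i\le n}\sigma_i^2,\,b\Big\}\Big(\log\frac{2d}{\delta}+\log\log\frac Bb\Big).
\end{equation}
They ask whether $d$ is needed. It can be removed by the Hilbert space methods of \citet{ks}, \citet{pinelis} and \citet{jn}. In this note we determine how much further \eqref{eq:jin} can be improved.

For Brownian motion in $\R^d$ with $d$ fixed, the dimension appears as an exponent. The chance that the norm crosses $x\sqrt t$ while $t$ doubles has order $x^de^{-x^2/2}$, and the same function appears in the integral test \citep{im}. We show that under Condition~\ref{cond:nsg} the worst-case exponent is not an integer. Section~\ref{sec:dim} defines absolute constants $\kappa$ and $\gamma\in(0,1)$. Numerically $\kappa\approx3.52$ and $\gamma\approx0.96$, although no proof uses these values. With $V_k=\kappa\sum_{i\le k}\sigma_i^2$, the following statements hold in every dimension.

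\begin{enumerate}
\item Let $N=\min\{n,1+\log(B/b)\}$ and $\iota=\log(eN/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
V_n\ge B\qquad\text{or}\qquad\norm{\bS_n}^2\le\max\{V_n,b\}\,(2\iota+\gamma\log\iota+C).
\end{equation}
If $\delta$ is below an absolute constant, $B\ge2b$ and $n\ge C\log(1/\delta)$, this becomes false when $+C$ is replaced by $-C$ (Corollary~\ref{cor:sharp}).

\item Let $\psi$ be nondecreasing and unbounded. The bound $\norm{\bS_k}\le\psi(\log V_k)\sqrt{V_k}$ holds eventually, almost surely on $\{V_k\to\infty\}$, for every such martingale if and only if
\[
\int^\infty\psi(t)^\gamma e^{-\psi(t)^2/2}\,dt<\infty .
\]
The same test decides the scale-free bound $\norm{\bS_k}\le\psi(k)\sqrt{V_k}$ (Theorem~\ref{thm:test}).

\item In particular, $V_k(2\log\log V_k+\theta\log\log\log V_k)$ is always an eventual bound on $\norm{\bS_k}^2$ exactly when $\theta>2+\gamma$. If the $\sigma_k$ must be deterministic, the condition becomes $\theta>2$ (Theorem~\ref{thm:det}). So $\gamma$ is precisely the cost of letting the parameters be random.
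\end{enumerate}

The first two results also hold for predictably scaled and rotated copies of any bounded zero-mean noise whose optimal variance proxy exceeds the largest eigenvalue of its covariance. The constants then depend on the noise, and biased coins give every exponent in $(0,1)$.

The closest upper bounds come from the method of mixtures and from stitching \citep{rs,dkl,howard}. Applied to a subGaussian moment generating function bound, they cannot do better than the Brownian exponent $1$ and the condition $\theta>3$. \citet{chen} proved a scale-free bound for real martingales with increments $\pm\sigma_k$. It gives a tail of order $ne^{-x^2/4}$ for $|S_n|/(\sum\sigma_i^2)^{1/2}$, and they showed that the resulting order $\log n$ is necessary. For deterministic bounds on the increments, \citet{js} give a dimension-free Gaussian tail comparison.

The classical integral test \citep{erdos,feller} extends to martingales with increments of size $O(\sqrt{V_k}/\psi^3)$; see \citet{smt}. Our examples use increments of size $\sqrt{V_k}/\psi$, a size at which the constant in the law of the iterated logarithm is known to be able to change \citep{weiss}. In a different problem, the local probabilities of martingales, \citet{gpz} and \citet{az} found that adaptive control can change a polynomial exponent.

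\textbf{Organization}: Section~\ref{sec:dim} defines the effective dimension $\gamma$. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, Section~\ref{sec:test} proves the integral test, and Section~\ref{sec:conc} concludes. The positive constants $c,C$ may change from line to line. They depend only on the law of the vector $\bxi$ introduced below, so under Condition~\ref{cond:nsg} they are absolute.

\section{Effective Dimension of a Random Vector}\label{sec:dim}
For a random vector $\bxi\in\R^p$, write $\Lambda(\bmu)=\log\E e^{\la\bmu,\bxi\ra}$ and $D(\bmu)=\norm{\bmu}^2/2-\Lambda(\bmu)$. Let $\E_{\bmu}$ denote expectation under the tilted law, which has density $e^{\la\bmu,\bxi\ra-\Lambda(\bmu)}$.

\begin{definition}\label{def:tangent}
A zero-mean vector $\bxi$ is \emph{tangent} if $\E e^{\norm{\bxi}^2}<\infty$, all eigenvalues of its covariance are less than $1$, $D\ge0$ everywhere, and the set $\K=\{\bmu\ne0:D(\bmu)=0\}$ is nonempty. Its \emph{effective dimension} is
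\[
\gamma=\max_{\bmu\in\K}\tr\nabla^2\Lambda(\bmu).
\]
\end{definition}

The set $\K$ is compact, because $D(\bmu)\ge c\norm{\bmu}^2$ near $0$ and $D(\bmu)\ge\norm{\bmu}^2/4-\log\E e^{\norm{\bxi}^2}$ everywhere. Since $\bxi$ is not constant, $\gamma>0$. Points of $\K$ minimize $D$, so
\begin{equation}\label{eq:contact}
\E_{\bmu}\bxi=\bmu,\qquad \E_{\bmu}\norm{\bxi-\bmu}^2=\tr\nabla^2\Lambda(\bmu)\le\gamma\qquad\text{for }\bmu\in\K.
\end{equation}

We now describe the law that is extremal for Condition~\ref{cond:nsg}. Let $R\ge0$ satisfy $\Pr(R\ge t)=\min\{1,2e^{-t^2/2}\}$ for $t\ge0$, and choose $a$ with $\E[R;R\ge a]=\E[R;R<a]$. Put
\begin{equation}\label{eq:kappa}
\zeta=\begin{cases}R,&R\ge a,\\-R,&R<a,\end{cases}
\qquad\qquad\kappa=\sup_{\lambda>0}\frac{2\log\E e^{\lambda\zeta}}{\lambda^2}.
\end{equation}
The zero-mean variable $\zeta$ is the extremizer found by \citet{dp} for one-dimensional convex comparison. The next lemma shows that it also dominates vectors.

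\begin{lemma}[Comparison]\label{lem:compare}
Let $\X\in\R^d$ have mean zero and satisfy $\Pr(\norm{\X}\ge t)\le2e^{-t^2/2}$ for $t>0$. Then for every unit vector $\e$ and all $\lambda,\beta\ge0$,
\[
\E e^{\lambda\la\e,\X\ra+\beta\norm{\X}^2}\le\E e^{\lambda\zeta+\beta\zeta^2}.
\]
\end{lemma}

\begin{proof}
Let $\phi(y)=e^{\lambda y+\beta y^2}$ and $\ell=e^{\beta a^2}\sinh(\lambda a)/a$. By convexity in $y$, for $|y|\le r$,
\[
e^{\lambda y+\beta r^2}-\ell y\le h(r):=\max\{\phi(r)-\ell r,\ \phi(-r)+\ell r\}.
\]
The function $h$ is even and convex, hence nondecreasing on $[0,\infty)$. Since $e^{\beta r^2}\sinh(\lambda r)/r$ is nondecreasing, the first entry attains the maximum for $r\ge a$ and the second for $0\le r<a$. Thus $h(R)=\phi(\zeta)-\ell\zeta$. Taking $y=\la\e,\X\ra$ and $r=\norm{\X}$, the left side of the claim is at most $\E h(\norm{\X})\le\E h(R)=\E\phi(\zeta)$.
\end{proof}

\begin{lemma}[Examples]\label{lem:examples}
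The following are tangent.
\begin{enumerate}
\item The variable $\xi=\zeta/\sqrt\kappa$. Here $\K$ is a single point $m>0$, and $\gamma=\Lambda''(m)\in(0,1)$.
\item Any bounded zero-mean vector $\mathbf Y$, divided by the square root of its optimal variance proxy $\sup_{\bmu\ne0}2\log\E e^{\la\bmu,\mathbf Y\ra}/\norm{\bmu}^2$, provided this proxy exceeds the largest eigenvalue of its covariance.
\end{enumerate}
\end{lemma}

\begin{proof}
In the second case the ratio tends to $0$ at infinity and stays away from its supremum near the origin. So the supremum is attained, which is all that needs checking.

In the first case, $\E\zeta^2=2+2\log2$ and $\E\zeta^3=\E[\zeta(R^2-a^2)]>0$. Hence $\kappa>\E\zeta^2>3$, which gives $\E\xi^2<1$ and $\E e^{\xi^2}<\infty$. The ratio in \eqref{eq:kappa} tends to $1$ at infinity, so its supremum is attained at some $\lambda_*>0$. Lemma~\ref{lem:compare} applied to $-\zeta$ shows that $D\ge0$ on the negative axis too. Thus $\xi$ is tangent.

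Let $\varphi$ be the $N(0,\kappa)$ density and $r_0=\sqrt{2\log2}$. The density $\pi$ of $\zeta$ equals $2|y|e^{-y^2/2}$ on $(-a,-r_0]\cup[a,\infty)$ and vanishes elsewhere. The function $2re^{-r^2/2}/\varphi(r)$ is strictly log-concave on $(0,\infty)$. So $\{\pi>\varphi\}$ consists of at most two intervals, and $\pi-\varphi$ changes sign at most four times.

By Descartes' rule for Laplace transforms \citep{karlin}, the number of real zeros of a transform, counted with multiplicity, is at most the number of sign changes of the integrand. Hence
\[
\E e^{\lambda\zeta}-e^{\kappa\lambda^2/2}=\int e^{\lambda y}(\pi(y)-\varphi(y))\,dy
\]
has at most four real zeros. Both $0$ and $\lambda_*$ are at least double zeros, so they are exactly double and there are no others. With $m=\lambda_*\sqrt\kappa$, this says $\K=\{m\}$ and $1-\gamma=D''(m)>0$.
\end{proof}

The first example defines the constant $\gamma$ of the introduction. For an instance of the second, take a centered coin with success probability $\omega\in(0,1/2)$, and let $\ell=\log((1-\omega)/\omega)$. Its optimal proxy is $(1-2\omega)/(2\ell)$ \citep{kearns}. This is attained at the tilt $2\ell$, where the success probability becomes $1-\omega$. The set $\K$ has no other point, since $D''$ has at most two zeros. Therefore $\gamma=2\omega(1-\omega)\ell/(1-2\omega)$, which takes every value in $(0,1)$.

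\section{Upper Bounds for Vector Martingales}\label{sec:upper}
From now on we fix a tangent vector $\bxi\in\R^p$ with effective dimension $\gamma$, and write
\[
g(x)=x^\gamma e^{-x^2/2}.
\]
To handle a general set $\K$ we use {\L}ojasiewicz's inequality.

\begin{theorem}[{\citealp[Theorem 6.4]{bm}}]\label{thm:loj}
Let $A\subset\R^p$ be a compact set defined by finitely many inequalities between real analytic functions, and let $h_1,h_2$ be real analytic on $\R^p$. If $h_2$ vanishes at every zero of $h_1$ in $A$, then $|h_2|^J\le C|h_1|$ on $A$ for some $J\ge2$ and $C<\infty$.
\end{theorem}

Our upper bounds need only the following property. Conditional expectations are taken with respect to regular conditional laws.

\begin{condition}\label{cond:dom}
The process $\bS_k\in\R^d$ is adapted and $\bS_0=0$. There are predictable scales $s_k\ge0$ and predictable unit vectors $\e_k\in\R^p$ such that, almost surely, for all $\beta\ge0$,
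\[
\E\big[e^{\beta\norm{\bS_k}^2}\,\big|\,\F_{k-1}\big]\le\E_{\bxi}\exp\Big(\beta\,\big\|\,\norm{\bS_{k-1}}\e_k+s_k\bxi\,\big\|^2\Big),
\]
where $\E_{\bxi}$ integrates over $\bxi$ alone. We put $V_k=\sum_{i\le k}s_i^2$.
\end{condition}

By Lemma~\ref{lem:compare}, Condition~\ref{cond:nsg} implies Condition~\ref{cond:dom} in every dimension, with $\xi=\zeta/\sqrt\kappa$ and $s_k=\sqrt\kappa\,\sigma_k$.

A \emph{transform} of $\bxi$ is a process $\bS_k=\sum_{i\le k}s_i\U_i\bxi_i$, where the $\bxi_i$ are independent copies of $\bxi$, and the scales $s_i\ge0$ and orthogonal matrices $\U_i$ are functions of $\bxi_1,\ldots,\bxi_{i-1}$. Transforms satisfy Condition~\ref{cond:dom} with equality. Transforms of $\zeta/\sqrt\kappa$ satisfy Condition~\ref{cond:nsg} with $d=1$. So upper bounds under Condition~\ref{cond:dom} and lower bounds for transforms both apply to the setting of the introduction.

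We first record how a self-normalized square changes in one step. For $\z\in\R^p$, $u>0$ and $s\ge0$, put $q=\norm{\z}^2/u$, $\epsilon=s^2/u$ and $\bmu=s\z/u$. Then $\norm{\bmu}^2=\epsilon q$, and $\norm{\z+s\bxi}^2/(u+s^2)=q+\Delta$, where
\begin{equation}\label{eq:delta}
\Delta=\frac{2\la\bmu,\bxi\ra-\norm{\bmu}^2+\epsilon\norm{\bxi}^2}{1+\epsilon}
=2\la\bmu,\bxi\ra-\norm{\bmu}^2+\frac{\epsilon\norm{\bxi-\bmu}^2}{1+\epsilon}
=\norm{\bxi}^2-\frac{\norm{\bxi-\bmu}^2}{1+\epsilon}.
\end{equation}
If $\bxi$ were standard Gaussian, we would have $\E e^{\Delta/2}=(1+\epsilon)^{p/2}$. The main lemma replaces $p$ by $\gamma$, at the cost of changing the exponential by a bounded factor.

\begin{lemma}\label{lem:step}
There is a function $f(q)=e^{q/2}+\int e^{\beta q}\,\varpi(d\beta)$, with $\varpi$ a finite positive measure on $[0,1/2]$, such that for all $\z,u,s$,
\[
\E f(q+\Delta)\le\min\{C,(1+\epsilon)^{\gamma/2}\}\,f(q).
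\]
\end{lemma}

\begin{proof}
Since $\Delta\le\norm{\bxi}^2$, the bound $Cf(q)$ holds for every $f$ of this form. By the same inequality and dominated convergence,
\[
\Gamma(\bmu,\epsilon,t)=\log\E e^{(1-t)\Delta/2}
\]
is smooth for $\bmu\in\R^p$, $\epsilon\ge0$ and $t\in[0,1]$. By \eqref{eq:delta},
\[
\Gamma(\bmu,0,0)=-D(\bmu),\qquad\partial_\epsilon\Gamma(\bmu,0,0)=T(\bmu)/2,\qquad\text{where }T(\bmu)=\E_{\bmu}\norm{\bxi-\bmu}^2.
\]
Choose $\mu_0>0$ such that $D(\bmu)\ge c\norm{\bmu}^2$ for $\norm{\bmu}\le\mu_0$. Choose $\mu_1>\mu_0$ with $\E e^{\norm{\bxi}^2}\le e^{\mu_1^2/8}$. Let $q_0\ge\mu_1^2$ be a large constant. We distinguish three cases.

\emph{Case 1: $q\ge q_0$ and $\norm{\bmu}\notin[\mu_0,\mu_1]$.} If $\norm{\bmu}<\mu_0$, then for large $q_0$,
\[
\Gamma(\bmu,\epsilon,0)\le-c\norm{\bmu}^2+C\epsilon=\norm{\bmu}^2(-c+C/q)\le0.
\]
If $\norm{\bmu}>\mu_1$, we use $\norm{\bxi-\bmu}^2\ge\norm{\bmu}^2/2-\norm{\bxi}^2$ and $\norm{\bmu}^2/(1+\epsilon)\ge\min\{q,\norm{\bmu}^2\}/2$. These give $\Delta/2\le\norm{\bxi}^2-\mu_1^2/8$. In both situations $\E e^{\Delta/2}\le1$. By Jensen's inequality, $\E f(q+\Delta)\le f(q)$ for every $f$ of the stated form.

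\emph{Case 2: $q\ge q_0$ and $\norm{\bmu}\in[\mu_0,\mu_1]$.} Here $\epsilon\le\mu_1^2/q$. The functions $D$ and $T$ are real analytic. On the part of the annulus where $T\ge\gamma$, every zero of $D$ has $T=\gamma$, by \eqref{eq:contact}. Theorem~\ref{thm:loj} therefore gives $D\ge c(T-\gamma)_+^J$ on the annulus. (For $\zeta/\sqrt\kappa$ this is immediate with $J=2$, because $D''(m)>0$.) Let $\alpha=1/(2J-2)\le1/2$. Taylor's formula gives
\[
\Gamma(\bmu,\epsilon,0)\le\frac{\gamma\epsilon}2+\sup_{y\ge0}\Big(\frac{\epsilon y}{2}-cy^J\Big)+C\epsilon^2
\le\frac\gamma2\log(1+\epsilon)+C\epsilon^{1+2\alpha}.
\]
We claim that for some $t_0\in(0,1)$, all $\bmu$ in the annulus and all $\epsilon,t\in[0,t_0]$,
\begin{equation}\label{eq:gain}
\Gamma(\bmu,\epsilon,t)\le\frac\gamma2\log(1+\epsilon)+C\epsilon^{1+2\alpha}-ct.
\end{equation}
Indeed, \eqref{eq:contact} gives $\partial_t\Gamma(\bmu,0,0)=-\norm{\bmu}^2/2$ on $\K$. So $\partial_t\Gamma\le-c$ for $\bmu$ in a neighborhood of $\K$ and small $\epsilon,t$, which proves \eqref{eq:gain} there. On the rest of the annulus $D$ is bounded away from zero, so $\Gamma\le-c$ for small $\epsilon,t$.

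Now define
\[
f_0(q)=e^{q/2}+\int_0^{t_0}e^{(1-t)q/2}\,t^{\alpha-1}\,dt.
\]
By \eqref{eq:gain}, for large $q_0$,
\begin{align*}
(1+\epsilon)^{-\gamma/2}\,\E f_0(q+\Delta)-f_0(q)
&\le e^{q/2}\Big(Cq^{-1-2\alpha}-c\int_0^{t_0}t^\alpha e^{-tq/2}\,dt\Big)\\
&\le e^{q/2}\big(Cq^{-1-2\alpha}-cq^{-1-\alpha}\big)\le0.
\end{align*}
The required inequality thus holds for $f=f_0+K$ with any constant $K\ge0$. We now fix $q_0$.

\emph{Case 3: $q<q_0$.} If $\epsilon\le1$, then $\E\Delta\le C\epsilon$ and $\Delta^2\le C\epsilon(1+\norm{\bxi}^4)$. From $e^y\le1+y+y^2e^{y_+}$ we get $\E e^{\beta\Delta}\le1+C\epsilon$ for all $\beta\in[0,1/2]$. If $\epsilon>1$, then $\E e^{\beta\Delta}\le C$. Hence
\[
\E f_0(q+\Delta)\le f_0(q)+C\min\{\epsilon,1\}.
\]
Since $(1+\epsilon)^{\gamma/2}-1\ge c\min\{\epsilon,1\}$, the function $f=f_0+K$ works when $K$ is large.
\end{proof}

The first consequence is the normal mixture bound of \citet{rs}, with $\gamma$ in the place of the dimension.

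\begin{corollary}[Mixture bound]\label{cor:mixture}
Assume Condition~\ref{cond:dom}, and fix $\tau>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $k$,
\[
\norm{\bS_k}^2\le(V_k+\tau)\Big(\gamma\log\Big(1+\frac{V_k}{\tau}\Big)+2\log\frac C\delta\Big).
\]
\end{corollary}

\begin{proof}
The function $f$ is a positive mixture of exponentials. So Condition~\ref{cond:dom} and Lemma~\ref{lem:step} show that
\[
\Big(\frac{\tau}{\tau+V_k}\Big)^{\gamma/2}f\Big(\frac{\norm{\bS_k}^2}{\tau+V_k}\Big)
\]
is a nonnegative supermartingale starting at $f(0)$. Apply Ville's maximal inequality and $f(q)\ge e^{q/2}$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Condition~\ref{cond:dom}, for all $x\ge1$, $n\ge1$ and $B\ge b>0$,
\begin{align}
\Pr\big(\exists k:\ V_k\le B,\ \norm{\bS_k}^2>x^2\max\{V_k,b\}\big)&\le C\Big(1+\log\frac Bb\Big)g(x),\label{eq:range}\\
\Pr\big(\exists k\le n:\ \norm{\bS_k}^2>x^2V_k\big)&\le Cn\,g(x).\label{eq:steps}
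\end{align}
\end{theorem}

\begin{proof}
Fix $v>0$ and let $\tau=v/x^2$. If $V_k\le ev$ and $\norm{\bS_k}^2>x^2\max\{V_k,v\}$, then
\begin{equation}\label{eq:cross}
\frac{\norm{\bS_k}^2}{\tau+V_k}>\frac{x^2}{1+x^{-2}}\ge\max\Big\{x^2-1,\frac12\Big\},\qquad1+\frac{V_k}\tau\le4x^2.
\end{equation}
By Corollary~\ref{cor:mixture}, this happens for some $k$ with probability at most $Cg(x)$. A union bound over $v=be^j$, $0\le j\le\log(B/b)$, proves \eqref{eq:range}.

For \eqref{eq:steps} we integrate over all $\tau$, after subtracting the value of $f$ at zero. Let
\[
A_k(\tau)=\Big(\frac{\tau}{\tau+V_k}\Big)^{\gamma/2}\Big[f\Big(\frac{\norm{\bS_k}^2}{\tau+V_k}\Big)-f(0)\Big]\ge0,
\qquad\Phi_k=\int_0^\infty A_k(\tau)\,\frac{d\tau}\tau.
\]
Put $u=\tau+V_k$, $\epsilon=s_{k+1}^2/u$ and $\chi=\min\{1,C(1+\epsilon)^{-\gamma/2}\}$. Lemma~\ref{lem:step} gives
\begin{align*}
\E[A_{k+1}(\tau)|\F_k]&\le\chi A_k(\tau)+f(0)(\tau/u)^{\gamma/2}\big(\chi-(1+\epsilon)^{-\gamma/2}\big)\\
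&\le A_k(\tau)+C(\tau/u)^{\gamma/2}\min\{\epsilon,\epsilon^{-\gamma/2}\}.
\end{align*}
The last term vanishes if $s_{k+1}=0$. Otherwise, integrate it against $d\tau/\tau$. The range $\tau\le V_k$ contributes at most $C\int_0^{V_k}(\tau/V_k)^{\gamma/2}d\tau/\tau\le C$. On the range $\tau>V_k$ we have $\tau\le u\le2\tau$, so it contributes at most $C\int_0^\infty\min\{y,y^{-\gamma/2}\}\,dy/y\le C$. Thus $\Phi_0=0$ and
\[
\E[\Phi_{k+1}|\F_k]\le\Phi_k+C.
\]

If $\norm{\bS_k}^2>x^2V_k$, then $V_k>0$ almost surely, and \eqref{eq:cross} holds for every $\tau\in[V_k/(ex^2),V_k/x^2]$. Since $f(q)-f(0)\ge e^{q/2}-1$, this forces $\Phi_k\ge c/g(x)$. Stopping at the first such $k$, or at time $n$, proves \eqref{eq:steps}.
\end{proof}

\section{Lower Bounds for Vector Martingales}\label{sec:lower}
Our examples choose each scale so that the vector $\bmu$ in \eqref{eq:delta} is a fixed point of $\K$. The self-normalized square is then a random walk plus a nonnegative perturbation. Under the tilted law the perturbation grows like $\gamma\log k$, and it adds nothing to the likelihood ratio. This is the source of the factor $x^\gamma$. Splitting a statistic into a random walk and a slowly changing term is the method of nonlinear renewal theory \citep{ls}.

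\begin{lemma}[One attempt]\label{lem:attempt}
For every $x\ge1$ there are a transform of $\bxi$ and a stopping time $\nu\ge1$ with the following properties, where $G=2+\norm{\bS_\nu}+\sqrt{V_\nu}$.
\begin{enumerate}
\item $\E\nu\le C$, $\E\log G\le C$, and $V_\nu\ge c$.
\item With probability at least $c\,g(x)$, the attempt \emph{succeeds}, meaning that
\[
\nu\le Cx^2,\qquad cx^2\le V_\nu\le Cx^2,\qquad\norm{\bS_\nu}-1>x\sqrt{V_\nu+1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\m\in\K$ attaining $\gamma$, and put $w=\norm{\m}^2$. Let $r\ge\max\{27,2w\}$ be a large constant, and fix $\z_0\in\R^p$ with $\norm{\z_0}^2=r$. Write
\[
\z_k=\z_0+\bS_k,\qquad u_k=1+V_k,\qquad q_k=\norm{\z_k}^2/u_k.
\]
Take $s_{k+1}=\norm{\m}u_k/\norm{\z_k}$, and choose $\U_{k+1}$ measurably so that $s_{k+1}\U_{k+1}^\top\z_k/u_k=\m$. Then \eqref{eq:delta} applies with $\bmu=\m$ and $\epsilon=w/q_k$. It gives $u_{k+1}=u_k(1+w/q_k)$ and
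\begin{equation}\label{eq:walk}
q_k=r+L_k+R_k,\qquad L_k=\sum_{i\le k}\big(2\la\m,\bxi_i\ra-w\big),\qquad R_k=\sum_{i\le k}\frac{w\norm{\bxi_i-\m}^2}{q_{i-1}+w}.
\end{equation}
For a level $h\ge1$ to be chosen, stop at $\nu=\min\{k:L_k\ge h\text{ or }q_k\le r/2\}$. The constants below do not depend on $h$.

Before time $\nu$ we have $\epsilon\le2w/r\le1$. For large $r$, the drift of $q_k$ is therefore
\[
\frac{-w+\epsilon\,\E\norm{\bxi}^2}{1+\epsilon}\le-\frac w2.
\]
As $q_k\ge0$, optional stopping gives $\E q_\nu+(w/2)\E\nu\le r$. Also $u_\nu\le2^\nu$, so $G\le(3+\sqrt r+\sqrt{q_\nu})2^{\nu/2}$. Finally $V_\nu\ge s_1^2=w/r$. This proves the first property.

Let $\Q$ make the $\bxi_i$ independent with the law tilted by $\m$. Since $\Lambda(\m)=w/2$, we have $d\Pr/d\Q=e^{-L_k/2}$ on $\F_k$. Put $a_k=r+wk$, and let $\mathcal G$ be the event that, for all $k\ge1$,
\[
|L_k-wk|\le a_k^{2/3}\qquad\text{and}\qquad\Big|\sum_{i\le k}\norm{\bxi_i-\m}^2-\gamma k\Big|\le a_k^{2/3}.
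\]
By \eqref{eq:contact}, both expressions are centered random walks under $\Q$. They have finite variance, so they are $o(k^{2/3})$ almost surely. We can thus fix $r$ so large that $\Q(\mathcal G)\ge3/4$.

On $\mathcal G$ we have $q_k\ge r+L_k\ge2a_k/3>r/2$ for $k\le\nu$. So $\nu$ is the first time that $L_k\ge h$, and $ch\le a_\nu\le Ch$. Summation by parts gives, on $\mathcal G$,
\[
\sum_{i\le k}\frac{w\norm{\bxi_i-\m}^2}{a_i}=\gamma\log a_k+O(1),\qquad\sum_{i\ge1}\frac{\norm{\bxi_i-\m}^2}{a_i^{4/3}}=O(1).
\]
Hence $R_k\le C\log a_k$ and $q_k=a_k+O(a_k^{2/3})$ for $k\le\nu$. It follows that both $w/(q_{i-1}+w)$ and $\log(1+w/q_{i-1})$ equal $w/a_i+O(a_i^{-4/3})$. Summing, we obtain
\[
R_\nu=\gamma\log h+O(1),\qquad\log u_\nu=\log h+O(1).
\]

A random walk with increment $Y$ and $\E Y>0$ overshoots any positive level by at most $\E Y_+^2/\E Y$ in expectation \citep{lorden}. By Markov's inequality, the $\F_\nu$-measurable event
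\[
H=\{h\le L_\nu\le h+C,\quad\nu\le Ch,\quad ch\le u_\nu\le Ch,\quad q_\nu\ge h+\gamma\log h-C\}
\]
therefore has $\Q(H)\ge1/2$ for suitable constants. Changing measure gives
\begin{equation}\label{eq:tilt}
\Pr(H)=\E_\Q[e^{-L_\nu/2};H]\ge c\,e^{-h/2}.
\end{equation}
On $H$, once $h$ exceeds a constant,
\[
\frac{\norm{\bS_\nu}-1}{\sqrt{V_\nu+1}}\ge\sqrt{q_\nu}-\frac{\sqrt r+1}{\sqrt{u_\nu}}\ge\sqrt{h+\gamma\log h-C}.
\]
Take $h=x^2-2\gamma\log x+A$, with a constant $A$ so large that $h\ge(x^2+A)/2$ for all $x\ge1$. Then $h+\gamma\log h\ge x^2+A-\gamma\log2$. For large $A$, the event $H$ therefore implies success, and \eqref{eq:tilt} gives $\Pr(H)\ge c\,g(x)$.
\end{proof}

We chain attempts as follows. Put $\rho_1=1$. Run attempt $j$ on fresh noise, at a level $x_j$ determined by the past, with all its scales multiplied by $\rho_j$. Let $\nu_j$ and $G_j$ be its values of $\nu$ and $G$ before this multiplication, and set $\rho_{j+1}=\rho_jG_j$.

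By induction, the accumulated $\norm{\bS}$ and $\sqrt V$ are both at most $\rho_j$ when attempt $j$ starts. If it succeeds and ends at time $k$, the whole process therefore satisfies
\begin{equation}\label{eq:success}
\norm{\bS_k}>x_j\sqrt{V_k},\qquad c\rho_j^2x_j^2\le V_k\le C\rho_j^2x_j^2.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $x\ge1$, $B\ge2b>0$ and $n\ge Cx^2$, and put $N=\min\{n,1+\log(B/b)\}$. Some transform of $\bxi$ satisfies
\[
\Pr\big(b\le V_n<B,\ \norm{\bS_n}^2>x^2V_n\big)\ge c\min\{1,Ng(x)\}.
\]
\end{theorem}

\begin{proof}
Let $C_1\ge1$ be the constant $C$ of Lemma~\ref{lem:attempt}, and assume $n\ge8C_1x^2$. Put
\[
M=\min\big\{\lfloor n/(8C_1)\rfloor,\ \lceil\log(B/b)\rceil\big\}\ge cN.
\]
Chain attempts at the fixed level $x$, and set all scales to zero after the first success. Before scaling, the attempts are independent and identically distributed, with success probability $\eta\ge c\,g(x)$.

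Suppose $j\le M$ and $(j-1)\eta\le1/4$. A union bound and two uses of Markov's inequality show that, with probability at least $1/4$, the first $j-1$ attempts all fail, take at most $4C_1M$ steps, and leave $\log\rho_j\le4C_1M$. Attempt $j$ then succeeds with conditional probability $\eta$. The resulting events are disjoint for different $j$, so their union has probability at least $\frac14\min\{M\eta,\frac14\}$.

On this union the process stops by time $4C_1M+C_1x^2\le n$. By \eqref{eq:success}, $\norm{\bS_n}^2>x^2V_n$ and $\log V_n$ lies in a deterministic interval of length at most $CM\le C\log(B/b)$. Cover that interval by a bounded number of half-open intervals of length $\log(B/b)$. One of them carries a constant fraction of the probability. Multiplying all scales by a deterministic number moves it to $[\log b,\log B)$.
\end{proof}

Some restriction on $n$ is necessary. Under Condition~\ref{cond:nsg} with $n=1$, the probability above is at most $2e^{-\kappa x^2/2}$.

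\begin{corollary}[Sharp form of \eqref{eq:jin}]\label{cor:sharp}
There are absolute constants $c,C$ with the following property. Under Condition~\ref{cond:nsg}, for all $n\ge1$, $B\ge b>0$ and $\delta\in(0,1)$, statement \eqref{eq:main} holds with probability at least $1-\delta$. If $\delta\le c$, $B\ge2b$ and $n\ge C\log(1/\delta)$, then for some example with $d=1$, statement \eqref{eq:main} with $-C$ in place of $+C$ fails with probability greater than $\delta$.
\end{corollary}

\begin{proof}
For $x^2=2\iota+\gamma\log\iota\pm C$, we have $Ng(x)=(\delta/e)(x^2/\iota)^{\gamma/2}e^{\mp C/2}$. With the plus sign, $x^2/\iota\le3+C$, so Theorem~\ref{thm:upper} gives the claim for large $C$. With the minus sign and small $\delta$, we have $\iota\le x^2\le3\iota$. Since $\iota\le\log(en/\delta)$, the hypothesis on $n$ implies that of Theorem~\ref{thm:lower}, which gives the claim for large $C$ and small $c$.
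\end{proof}

The coefficient $\gamma$ in Corollary~\ref{cor:mixture} is also optimal, whatever constant $C$ is allowed. A smaller coefficient would lower the exponent in \eqref{eq:range}, contradicting Theorem~\ref{thm:lower} with $B=2b$.

\section{The Integral Test}\label{sec:test}
We now pass to almost sure statements. One test serves for both the number of steps and the logarithm of the variance.

\begin{theorem}\label{thm:test}
Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded, and put
\[
I(\psi)=\int_1^\infty\psi(t)^\gamma e^{-\psi(t)^2/2}\,dt.
\]
\begin{enumerate}
\item Suppose $I(\psi)<\infty$ and Condition~\ref{cond:dom} holds. Almost surely, $\norm{\bS_k}\le\psi(k)\sqrt{V_k}$ for all large $k$. Almost surely on $\{V_k\to\infty\}$, also $\norm{\bS_k}\le\psi(\log V_k)\sqrt{V_k}$ for all large $k$.
\item Suppose $I(\psi)=\infty$. There is a transform of $\bxi$ for which, almost surely, $V_k\to\infty$ and
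\[
\norm{\bS_k}>\psi(\max\{k,\log V_k\})\sqrt{V_k}\qquad\text{for infinitely many }k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $g\circ\psi$ is eventually nonincreasing. By \eqref{eq:steps}, the first bound in part 1 fails for some $k\in[2^j,2^{j+1}]$ with probability at most $C2^jg(\psi(2^j))$. By \eqref{eq:range}, the second fails for some $k$ with $\log V_k\in[j,j+1]$ with probability at most $Cg(\psi(j))$. Both series converge when $I(\psi)<\infty$, so part 1 follows from the Borel--Cantelli lemma.

For part 2, we may replace $\psi(t)$ by $\min\{\psi(t),t^{1/4}\}$. The integral still diverges, and by part 1 the boundary $t^{1/4}$ is crossed only finitely often. Chain infinitely many attempts, with
\[
x_j=\psi(2T_j),\qquad T_j=1+\sum_{i<j}(\nu_i+2\log G_i).
\]
Then $T_j\to\infty$. Also $V_k\to\infty$, because attempt $j$ adds at least $c\rho_j^2\ge c\,4^{j-1}$ to it. If attempt $j$ succeeds and ends at time $k$, then for large $j$,
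\[
\max\{k,\log V_k\}\le T_j+Cx_j^2\le T_j+C\sqrt{2T_j}\le2T_j.
\]
By \eqref{eq:success}, it suffices to show that infinitely many attempts succeed.

For large $j_0$, monotonicity gives
\[
\sum_{j\ge j_0}g(x_j)(T_{j+1}-T_j)\ge\int_{T_{j_0}}^\infty g(\psi(2t))\,dt=\infty.
\]
Given the earlier attempts, the $j$th term has mean at most $Cg(x_j)$, by Lemma~\ref{lem:attempt}. A nonnegative adapted series converges almost surely on the event that its series of conditional means converges. Hence $\sum_jg(x_j)=\infty$ almost surely. Attempt $j$ succeeds with conditional probability at least $c\,g(x_j)$, so L\'evy's conditional Borel--Cantelli lemma completes the proof.
\end{proof}

Let $\psi_\theta(t)^2=2\log t+\theta\log\log t$ for large $t$. Then $I(\psi_\theta)<\infty$ exactly when $\theta>2+\gamma$. Our last result shows that $\gamma$ disappears when the parameters are fixed in advance.

\begin{theorem}\label{thm:det}
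The following holds if and only if $\theta>2$: for every sequence satisfying Condition~\ref{cond:nsg} with deterministic $\sigma_k$ and $V_k\to\infty$, almost surely $\norm{\bS_k}\le\psi_\theta(\log V_k)\sqrt{V_k}$ for all large $k$.
\end{theorem}

\begin{proof}
Here $\xi=\zeta/\sqrt\kappa$ and $s_k=\sqrt\kappa\,\sigma_k$.

\emph{Sufficiency.} By the Borel--Cantelli lemma, it is enough to prove that for $x\ge1$ and $v>0$,
\begin{equation}\label{eq:det}
\Pr\big(\exists k:\ v\le V_k\le ev,\ \norm{\bS_k}>x\sqrt{V_k}\big)\le Ce^{-x^2/2}.
\end{equation}
We use the hyperbolic cosine, as in \citet{pinelis}. Condition on $\F_{k-1}$, and write $\bS_{k-1}=\norm{\bS_{k-1}}\e$ with $\e$ a unit vector. Let $Y=\pm\norm{\X_k}$, with a random sign such that $\E[Y|\X_k]=\la\e,\X_k\ra$. Then $\norm{\bS_k}^2=\E[(\norm{\bS_{k-1}}+Y)^2|\X_k]$. The function $y\mapsto\cosh(\lambda\sqrt y)$ is convex, and Lemma~\ref{lem:compare} applies to $\pm Y/\sigma_k$ when $\sigma_k>0$. So for $\lambda>0$,
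\[
\E[\cosh(\lambda\norm{\bS_k})|\F_{k-1}]\le\cosh(\lambda\norm{\bS_{k-1}})\,e^{\lambda^2s_k^2/2-D(\lambda s_k)}.
\]

Rescale so that $v=x^2$, and consider the supermartingale
\[
Z_k=\int_{1/2}^2\cosh(\lambda\norm{\bS_k})e^{-\lambda^2V_k/2}\,d\lambda.
\]
At a time $k$ as in \eqref{eq:det}, integrating over $\lambda\sqrt{V_k}\in[x,x+1]$ gives $Z_k\ge ce^{x^2/2}/x$.

Let $k_0$ be the first index with $V_{k_0}\ge v$, which is deterministic. By Lemma~\ref{lem:examples} and the bounds after Definition~\ref{def:tangent}, $D(t)\ge ct^2\min\{1,(t-m)^2\}$ for $t\ge0$. Jensen's inequality with weights $s_i^2/V_{k_0}$ gives
\[
\E Z_{k_0}\le\int_{1/2}^2e^{-\sum_{i\le k_0}D(\lambda s_i)}\,d\lambda
\le\sum_{i\le k_0}\frac{s_i^2}{V_{k_0}}\int_{1/2}^2e^{-cx^2\min\{1,(\lambda s_i-m)^2\}}\,d\lambda\le\frac Cx.
\]
In the last step, the integral is at most $Ce^{-cx^2}$ if $s_i\le m/4$, and at most $Ce^{-cx^2}+C/(xs_i)$ otherwise. Ville's inequality from time $k_0$ proves \eqref{eq:det}.

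\emph{Necessity.} It suffices to treat $\theta=2$. For $j\ge16$, put
\[
h_j=2\log(j\log j\log\log j)+8,\qquad\rho_j=\prod_{i=16}^j(\log i)^2.
\]
Let block $j$ consist of $\lceil Ch_j\rceil$ independent copies of $\rho_jm\xi$. Measure its partial sums $S'$ and variance parameters $V'$ in units of $\rho_j$ and $\rho_j^2$. Then $2S'-V'$ is the random walk $L$ of \eqref{eq:walk}. By \eqref{eq:tilt}, it reaches $h_j$ within the block with probability at least $ce^{-h_j/2}$. These probabilities are not summable and the blocks are independent, so this happens in infinitely many blocks almost surely. At such a time,
\[
S'-1\ge\frac{(h_j-3)+(V'+1)}2\ge\sqrt{(h_j-3)(V'+1)}.
\]

At the start of block $j$ we have $V\le C\rho_{j-1}^2\log j$. By the sufficiency part with $\theta=3$, both $|S|$ and $\sqrt V$ are then at most $C\rho_{j-1}\log j\le\rho_j$, almost surely for all large $j$. So the whole process reaches $S_k\ge\sqrt{(h_j-3)V_k}$ in infinitely many blocks $j$. Throughout a late block $j$ we have $\log V_k\le5j\log\log j$. Since $2\log5<4$, this gives $\psi_2(\log V_k)^2\le h_j-4$. The boundary is therefore crossed infinitely often.
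\end{proof}

\section{Conclusion}\label{sec:conc}
In every dimension, martingales with norm-subGaussian increments and predictable parameters obey the integral test of ``dimension'' $\gamma\in(0,1)$. The worst-case failure probability in the adaptive inequality of \citet{jin} has order
\[
\min\Big\{1,\ \min\{n,\,1+\log(B/b)\}\;x^\gamma e^{-x^2/2}\Big\}
\]
for $x\ge1$, $B\ge2b$ and $n\ge Cx^2$. We have not determined the constant in front, or the order of this probability when $n$ is small compared with $x^2$. Finding the constant would be the main step towards a Darling--Erd\H{o}s limit law for the worst case.

\begin{thebibliography}{99}\small

\bibitem[Armstrong and Zeitouni(2016)]{az}
S.~N. Armstrong and O.~Zeitouni. Local asymptotics for controlled martingales. \emph{Ann. Appl. Probab.}, 26:1467--1494, 2016.

\bibitem[Bierstone and Milman(1988)]{bm}
E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

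\bibitem[Chen et~al.(2026)]{chen}
F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

\bibitem[Davis and Power(2026)]{dp}
D.~Davis and S.~Power. The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170, 2026.

\bibitem[de~la Pe\~na et~al.(2004)]{dkl}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 32:1902--1933, 2004.

\bibitem[Erd\H{o}s(1942)]{erdos}
P.~Erd\H{o}s. On the law of the iterated logarithm. \emph{Ann. of Math.}, 43:419--436, 1942.

\bibitem[Feller(1943)]{feller}
W.~Feller. The general form of the so-called law of the iterated logarithm. \emph{Trans. Amer. Math. Soc.}, 54:373--402, 1943.

\bibitem[Gurel-Gurevich et~al.(2014)]{gpz}
O.~Gurel-Gurevich, Y.~Peres, and O.~Zeitouni. Localization for controlled random walks and martingales. \emph{Electron. Commun. Probab.}, 19, 2014.

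\bibitem[Howard et~al.(2021)]{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49:1055--1080, 2021.

\bibitem[It\^o and McKean(1965)]{im}
K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.

\bibitem[Jin et~al.(2019)]{jin}
C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan. A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736, 2019.

\bibitem[Juditsky and Nemirovski(2008)]{jn}
A.~Juditsky and A.~Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

\bibitem[Ju\v{s}kevi\v{c}ius and \v{S}ileikis(2026)]{js}
T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.

\bibitem[Kallenberg and Sztencel(1991)]{ks}
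O.~Kallenberg and R.~Sztencel. Some dimension-free features of vector-valued martingales. \emph{Probab. Theory Related Fields}, 88:215--247, 1991.

\bibitem[Karlin(1968)]{karlin}
S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem[Kearns and Saul(1998)]{kearns}
M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. In \emph{Uncertainty in Artificial Intelligence}, 1998.

\bibitem[Lai and Siegmund(1977)]{ls}
T.~L. Lai and D.~Siegmund. A nonlinear renewal theory with applications to sequential analysis I. \emph{Ann. Statist.}, 5:946--954, 1977.

\bibitem[Lorden(1970)]{lorden}
G.~Lorden. On excess over the boundary. \emph{Ann. Math. Statist.}, 41:520--527, 1970.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Robbins and Siegmund(1970)]{rs}
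H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41:1410--1429, 1970.

\bibitem[Sasai et~al.(2015)]{smt}
T.~Sasai, K.~Miyabe, and A.~Takemura. Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach. arXiv:1504.06398, 2015.

\bibitem[Weiss(1959)]{weiss}
M.~Weiss. On the law of the iterated logarithm. \emph{J. Math. Mech.}, 8:121--132, 1959.

\end{thebibliography}

\end{document}
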